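# Learning the Best Time-Consistent Policy under Quasi-Hyperbolic Discounting with One Bit of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the best time-consistent policy of an infinite-horizon Markov decision process with quasi-hyperbolic discounting can be computed and learned efficiently. Specifically, we let independent local critics constrain a common actor, which discards the choices that they cannot jointly support. With a known model, this gives an exact subgame-perfect equilibrium in polynomial time. The equilibrium uses one bit of memory and has the largest long-run value among all equilibria. With an unknown model, the same guarantees hold up to an error $\varepsilon$ after $\tilde O(K\beta^2(1-\gamma)^{-3}\varepsilon^{-2})$ samples, where $K$ is the number of state-action pairs and $\beta,\gamma$ are the discount parameters. A lower bound matches this rate up to logarithmic factors. The closest earlier learning method is known to reach an equilibrium only if its iterates converge.

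## I. INTRODUCTION

Reinforcement learning (RL) theory usually discounts rewards geometrically, so that a plan that is optimal today remains optimal tomorrow. A standard model of human time preference instead uses the quasi-hyperbolic weights $1,\beta\gamma,\beta\gamma^2,\dots$ [1], [2]. Under these weights, a decision maker may later want to abandon its own plan. Following Strotz [3], one therefore looks for a *time-consistent* policy, that is, a subgame-perfect equilibrium of the game among the decision maker's successive selves.

Work on such policies falls into two groups. The first group gives convergent methods for other settings: finite horizons [4], entropy-regularized control in continuous time [5], and geometric discount factors that converge with age [6]. The second group treats the infinite-horizon problem, where there is no last self from which to start a backward induction. Stationary randomized equilibria exist [7], [8], but the proofs rely on topological fixed-point theorems. Convergence of the associated iteration is left open in [8, Remark 2.6]. Moreover, different equilibria can have different values.

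In this paper, we ask whether an infinite-horizon time-consistent policy can be found efficiently, whether the best one can be selected, and how many samples this requires. We prove the following.

- A policy with one bit of memory attains the best equilibrium value at every state, and it can be computed exactly in polynomial time (Theorem IV.4).
- An approximate version can be learned in polynomial time from $\tilde O(K\beta^2(1-\gamma)^{-3}\varepsilon^{-2})$ samples, for every $\varepsilon\le\beta/(1-\gamma)$ (Theorem IV.9).
- Up to logarithms, this many samples are needed to learn any approximate equilibrium, even with unlimited memory (Theorem IV.11).

Our question is suggested by the policy consensus architecture of Zhang and Zavlanos [9]. There, each critic independently evaluates its own task, and agreement is required only on the policy. No common Bellman equation is formed, so the architecture remains meaningful when the critics have different discount factors, a case that [9] does not consider. Quasi-hyperbolic discounting is the case of one myopic and one patient critic. Representing a discount function by several critics is a known device [10], [11].

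The closest work is that of Eshwar et al. [11], who propose a model-free method for the same processes. They prove that its limit is a stationary equilibrium if the iterates converge, and their experiments reach equilibria of different values in different runs. Our guarantees are unconditional and select the best equilibrium. We know of no earlier published polynomial-time or minimax result for this problem. However, our method is model-based and its output carries one bit, so we do not settle the search for a memoryless equilibrium posed in [11]. Section V shows that the best equilibrium value cannot be attained without memory.

Several ingredients come from earlier work. Self-generating sets of continuation values are due to [12], and were developed for present bias in [13], [14]. Punishments that consist of indulgence followed by recovery appear in [14]. Alternating between Markov decision processes (MDPs) and action elimination is used in [15] for games with monetary transfers. Our variance calculation follows [16], [17], and our decoupling argument adapts the leave-one-out method of [18], [19]. That method uses the stability of the Bellman fixed point, whereas equilibrium values can be discontinuous in the model. We replace stability with an exact identity for greatest fixed points (Lemma IV.6).

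Section II defines the model and Section III presents the algorithms. Section IV contains the analysis, Section V works out two examples, and Section VI concludes.

## II. PRELIMINARIES

### A. The Time-Inconsistent Reinforcement Learning Problem

Consider a finite state set $\mathcal S$, finite action sets $\mathcal A(s)$, and a transition kernel $P$. Let $K=\sum_s|\mathcal A(s)|$, and write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$.

There are $N$ agents. Agent $i$ has a reward $r_i(s,a)\in[0,1]$ and uses the weights $1,\beta_i\gamma,\beta_i\gamma^2,\dots$, where $\beta_i\in(0,1]$ and $\gamma\in(0,1)$. At each time, the group acts to maximize the average of the agents' criteria. The case $N=1$ is the model of [11]. Define
$$r=\frac1N\sum_i r_i,\qquad w=\frac1N\sum_i\beta_ir_i,\qquad g=r-w,$$
and let $\beta=\max_i\beta_i$, $H=1/(1-\gamma)$ and $B=\beta H$.

A policy $\pi$ has a memory $z$ in a Borel space, an action law $\pi(a|s,z)$, and a law for the next memory $z'$ given $(s,z,a,s')$. Its long-run value and action value are
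$$V^\pi(s,z)=\mathbb E\Big[\sum_{t\ge0}\gamma^tw(s_t,a_t)\,\Big|\,s_0=s,\ z_0=z\Big]\in[0,B],$$
$$Q^\pi(s,z,a)=r(s,a)+\gamma\,\mathbb E[V^\pi(s',z')\mid s,z,a].$$
The current self maximizes $Q^\pi$, while all earlier selves rank continuations by $V^\pi$. We call $\pi$ *$\varepsilon$-consistent* if, for all $s,z,a,b$,
$$\pi(a|s,z)>0\quad\Longrightarrow\quad Q^\pi(s,z,a)\ge Q^\pi(s,z,b)-\varepsilon. \tag{1}$$
We call it *consistent* if (1) holds with $\varepsilon=0$. The memory may contain the entire history and public coin flips, so this covers all subgame-perfect equilibria with public randomization.

A consistent policy exists. Indeed, $Q^\pi$ is continuous over memoryless policies, so Kakutani's theorem applies to the statewise best-response correspondence. Let $U^*(s)$ and $L^*(s)$ be the supremum and infimum of $V^\pi(s,z)$ over all consistent $\pi$ and all $z$.

### B. Actor Critic Method with Local Critics

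In [9], the actor follows the sum of action values supplied by independent local critics. Here,
$$Q^\pi(s,z,a)=g(s,a)+\big(w(s,a)+\gamma\,\mathbb E[V^\pi(s',z')\mid s,z,a]\big).$$
This is the sum of a critic with task $g$ and discount $0$ and a critic with task $w$ and discount $\gamma$. A consistent policy is greedy for this sum.

Because the discounts differ, greedy updates need not improve anything, and they can cycle [11]. We therefore work with a *set* of admissible choices. This set only shrinks, and its size serves as the Lyapunov function.

## III. PROBLEM FORMULATION

We seek a consistent, or $\varepsilon$-consistent, policy whose value reaches $U^*$ at every state. We search among *one-bit policies*. Such a policy assigns to each $s$ and each $z\in\{0,1\}$ an action $a^z(s)$ and a number $\lambda^z(s)\in[0,1]$. At $(s,z)$ it plays $a^z(s)$. After this action, the next bit equals $1$ with probability $\lambda^z(s)$, independently of $s'$. After any other action, the next bit is $0$.

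For a function $f$ on $\mathcal S\times\{0,1\}$, write $f^z=f(\cdot,z)$ and $f^\lambda=(1-\lambda)f^0+\lambda f^1$.

Suppose first that $P$ is known. Given nonempty sets $F(s)\subseteq\mathcal A(s)$, define $G$, $U$ and $L$ by
$$G(s)=\max_{a\in F(s)}g(s,a), \tag{2}$$
$$U(s)=\max_{a\in F(s)}\{w(s,a)+\gamma PU(s,a)\}, \tag{3}$$
$$L(s)=\max_{a\in\mathcal A(s)}\{r(s,a)-G(s)+\gamma PL(s,a)\}. \tag{4}$$
In (2) and (3), the myopic and patient critics each solve their own task on the common sets $F$. Equation (4) bounds how low a continuation value can be. Both (3) and (4) are Bellman equations of ordinary MDPs. The actor keeps an action $a$ if
$$r(s,a)+\gamma PU(s,a)\ge L(s)+G(s). \tag{5}$$
Equivalently, the two local advantages, $g-G$ and $w+\gamma PU-U$, must sum to at least $L-U$.

> **Algorithm 1: Planning with a known model**
> 1. Set $F(s)=\mathcal A(s)$ for all $s$.
> 2. Solve (2)–(4), and delete from each $F(s)$ the actions that violate (5). Repeat until no action is deleted.
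> 3. Let $a^1(s)$ attain the maximum in (3), and set $\lambda^1(s)=1$.
> 4. Let $a^0(s)$ attain the maximum in (2), and let $\lambda^0(s)$ be a solution $\lambda\in[0,1]$ of
> $$r(s,a^0(s))+\gamma P\big((1-\lambda)L+\lambda U\big)(s,a^0(s))=L(s)+G(s). \tag{6}$$

Now suppose that $P$ is unknown, and let $\hat P$ be the empirical kernel built from $n$ samples per pair. We give each pair $(s,a)$ its own local critic, which uses only the samples of that pair. The critic reports an interval
$$X(s,a)=[X^0(s,a),X^1(s,a)]$$
of continuation values, with endpoints on the grid $\{0,B/n,2B/n,\dots,B\}$. Intervals are nonempty, and inclusions between arrays of intervals are coordinatewise.

Given $X$ and a tolerance $\tau\ge0$, the actor forms the set of admissible actions and continuation values,
$$\Gamma_X(s)=\Big\{(a,y):\ y\in X(s,a),\ \ r(s,a)+\gamma y\ge\max_b\{r(s,b)+\gamma X^0(s,b)\}-\tau\Big\}.$$
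This set is compact. It is nonempty, since it contains $(b,X^0(s,b))$ for a maximizing $b$. Define
$$f_X^0(s)=\min_{(a,y)\in\Gamma_X(s)}\{w(s,a)+\gamma y\},\qquad f_X^1(s)=\max_{(a,y)\in\Gamma_X(s)}\{w(s,a)+\gamma y\}. \tag{7}$$
These values lie in $[0,B]$ because $\beta+\gamma B=B$. The critics then update to
$$\Psi(X)(s,a)=\big[\lfloor\hat Pf_X^0(s,a)\rfloor,\ \lceil\hat Pf_X^1(s,a)\rceil\big], \tag{8}$$
where $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ round down and up to the grid.

> **Algorithm 2: Learning with local interval critics**
> 1. Set $X(s,a)=[0,B]$ for all pairs.
> 2. Repeat $X\leftarrow\Psi(X)$ until nothing changes. Call the result $\hat X$, and let $\hat f=f_{\hat X}$.
> 3. For each $(s,z)$, let $(a^z(s),y^z(s))$ attain $\hat f^z(s)$ in (7). Let $\lambda^z(s)$ be a solution $\lambda\in[0,1]$ of
> $$y^z(s)=(1-\lambda)\hat X^0(s,a^z(s))+\lambda\hat X^1(s,a^z(s)).$$
> 4. Return the resulting one-bit policy $\hat\pi$.

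## IV. CONVERGENCE ANALYSIS

We first show that Algorithm 1 is exact. Its output then serves as the comparison policy for Algorithm 2. The main difficulty is that Algorithm 2 reuses the same samples in many discontinuous updates. The following two assumptions concern only Algorithm 2.

**Assumption IV.1.** The functions $r$ and $w$ are known. For each $(s,a)$, we have $n$ samples from $P(\cdot|s,a)$, and all samples are independent.

This holds with a generative model. It also holds off-policy, for the first $n$ visits to each pair along one trajectory that almost surely visits every pair infinitely often. To see this, generate the trajectory from an independent stack of successor states drawn in advance for each pair.

**Assumption IV.2.** We have $\varepsilon\in(0,B]$, $\delta\in(0,1)$, $\tau=\varepsilon/2$, and
$$n\ge\frac{576\,\beta^2H^3\,\iota}{\varepsilon^2},\qquad\text{where }\ \iota=\log\frac{18Kn^2}{\delta}.$$

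With $c=\beta^2H^3/\varepsilon^2$, this is satisfied by some $n=O(c\log(2cK/\delta))$. Writing $\rho=H\iota/n$, the assumption gives
$$6B\sqrt\rho\le\varepsilon/4\qquad\text{and}\qquad\rho\le1/16. \tag{9}$$

The first lemma shows that Algorithm 1 never discards an action that some equilibrium uses.

**Lemma IV.3.** Let $\pi$ be consistent, and suppose that every action it plays at $s$, in any memory state, lies in $F(s)$. Then $L(s)\le V^\pi(s,z)\le U(s)$ for all $s,z$, and every action that $\pi$ plays satisfies (5).

*Proof.* Let $\overline V(s)=\sup_zV^\pi(s,z)$ and $\underline V(s)=\inf_zV^\pi(s,z)$. Since $\pi$ plays in $F$,
$$\overline V(s)\le\max_{a\in F(s)}\{w(s,a)+\gamma P\overline V(s,a)\}.$$
The Bellman operator in (3) is a monotone contraction, so iterating it gives $\overline V\le U$. Next, consistency gives
$$V^\pi(s,z)=\sum_a\pi(a|s,z)\big(Q^\pi(s,z,a)-g(s,a)\big)\ge\max_b\{r(s,b)+\gamma P\underline V(s,b)\}-G(s).$$
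Taking the infimum over $z$ and iterating the operator in (4) gives $\underline V\ge L$. Finally, if $a$ is played at $(s,z)$, then
$$r(s,a)+\gamma PU(s,a)\ge Q^\pi(s,z,a)\ge\max_b\{r(s,b)+\gamma PL(s,b)\}=L(s)+G(s).\qquad\blacksquare$$

**Theorem IV.4.** Algorithm 1 solves at most $2K$ ordinary discounted MDPs. It returns a consistent one-bit policy $\pi^*$ with
$$V^{\pi^*}(\cdot,1)=U^*,\qquad V^{\pi^*}(\cdot,0)=L^*.$$
For rational input, including $\gamma$ written in binary, it runs in polynomial time.

*Proof.* By induction and Lemma IV.3, the sets $F(s)$ always contain the actions of every consistent policy. Such a policy exists, so the sets stay nonempty. Every round except the last deletes an action, so there are at most $K$ rounds. Equations (3) and (4) can be solved as linear programs [20]. Their coefficients come from $r,w,P,\gamma$ and do not grow between rounds, which gives the running time.

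Consider the last round. At $\lambda=0$, the left side of (6) is at most $L(s)+G(s)$ by (4). At $\lambda=1$, it is at least $L(s)+G(s)$, since $a^0(s)$ satisfies (5). Hence (6) has a solution.

Subtracting $g(s,a^0(s))=G(s)$ from (6) shows that $(L,U)$ satisfies the evaluation equation of $\pi^*$ at $(s,0)$. By (3), it also satisfies this equation at $(s,1)$. The evaluation equations have a unique solution, so $V^{\pi^*}(\cdot,0)=L$ and $V^{\pi^*}(\cdot,1)=U$.

By (5) and (6), each prescribed action has action value at least $L(s)+G(s)$. Any other action $b$ has action value $r(s,b)+\gamma PL(s,b)$, which is at most $L(s)+G(s)$ by (4). Thus $\pi^*$ is consistent. Lemma IV.3 now gives $U=U^*$ and $L=L^*$. $\blacksquare$

We turn to Algorithm 2. If $X\subseteq Y$, then $\Gamma_X(s)\subseteq\Gamma_Y(s)$, because more values of $y$ are allowed and the threshold is lower. Therefore,
$$X\subseteq Y\quad\Longrightarrow\quad f_Y^0\le f_X^0,\quad f_X^1\le f_Y^1,\quad\Psi(X)\subseteq\Psi(Y). \tag{10}$$
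We use the following finite form of Tarski's fixed-point theorem.

**Lemma IV.5.** Let $\Phi$ be an inclusion-preserving map on arrays of grid intervals. Started from $[0,B]$ in every coordinate, its iteration stops after at most $Kn+1$ applications. The resulting fixed point contains every $Y$ with $Y\subseteq\Phi(Y)$.

*Proof.* The iterates are nested by induction. Their total width starts at $KB$ and falls by at least $B/n$ at every change. If $Y\subseteq X$ and $Y\subseteq\Phi(Y)$, then $Y\subseteq\Phi(X)$. Hence such a $Y$ lies in every iterate. $\blacksquare$

Next, we show that each local critic affects the outcome only through its final interval. For a pair $j=(s,a)$ and a grid interval $I$, let $\Psi_{j,I}$ be the map $\Psi$ with its $j$-th output replaced by the constant $I$. Let $X_{j,I}$ be its fixed point from Lemma IV.5. The array $X_{j,I}$ does not depend on the samples of $j$.

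**Lemma IV.6.** For every pair $j$, we have $\hat X=X_{j,I}$ with $I=\hat X(j)$.

*Proof.* Let $Y=X_{j,I}$. The array $\hat X$ is a fixed point of $\Psi_{j,I}$, so $\hat X\subseteq Y$ by Lemma IV.5. By (10),
$$Y(j)=I=\Psi(\hat X)(j)\subseteq\Psi(Y)(j).$$
In all other coordinates, $Y$ and $\Psi(Y)$ agree. Thus $Y\subseteq\Psi(Y)$, and Lemma IV.5 gives $Y\subseteq\hat X$. $\blacksquare$

For two kernels $P_1,P_2$, call $f:\mathcal S\times\{0,1\}\to[0,B]$ *accurate for $(P_1,P_2)$* if, for all $s,a,z$,
$$|(P_1-P_2)f^z(s,a)|\le\sqrt{\frac{2\iota\,\mathrm{Var}_{P_1(\cdot|s,a)}(f^z)}{n}}+\frac{3B\iota}{n}. \tag{11}$$

**Lemma IV.7.** Under Assumptions IV.1 and IV.2, with probability at least $1-\delta$, the function $\hat f$ is accurate for $(P,\hat P)$ and the function $f^*=V^{\pi^*}$ is accurate for $(\hat P,P)$.

*Proof.* Fix a pair and a function with values in $[0,B]$ that is independent of that pair's samples. By Bernstein's inequality, the bound (11) with the true variance fails with probability at most $2e^{-\iota}$. By the empirical Bernstein inequality [21, Theorem 1], the same bound with the empirical variance fails with probability at most $3e^{-\iota}$.

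At each pair $j$, apply the first inequality to both components of $f_{X_{j,I}}$, for all $(n+1)(n+2)/2$ intervals $I$. By Lemma IV.6, $\hat f$ is one of these functions. Apply the second inequality to both components of the deterministic function $f^*$. The total failure probability is at most
$$K\big(2(n+1)(n+2)+6\big)e^{-\iota}\le18Kn^2e^{-\iota}=\delta.\qquad\blacksquare$$

The next lemma transfers policy values from one kernel to the other.

**Lemma IV.8.** Let Assumption IV.2 hold, let $\pi$ be a one-bit policy, and let $f$ be accurate for $(P_1,P_2)$. Suppose that, for all $s,z$,
$$\big|f^z(s)-w(s,a^z(s))-\gamma P_2f^{\lambda^z(s)}(s,a^z(s))\big|\le B/n. \tag{12}$$
Then the value $V$ of $\pi$ under $P_1$ satisfies, for $z\in\{0,1\}$,
$$\|V-f\|_\infty\le\frac\varepsilon4,\qquad\|P_1V^z-P_2f^z\|_\infty\le\frac\varepsilon4-\frac Bn.$$

*Proof.* Let $M$ be the transition matrix of $\pi$ on $\mathcal S\times\{0,1\}$ under $P_1$, and let $w^\pi(s,z)=w(s,a^z(s))$. With squares taken entrywise, define
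$$R=(\mathrm{Id}-\gamma M)^{-1},\qquad e=f-w^\pi-\gamma Mf,\qquad\sigma^2=Mf^2-(Mf)^2.$$
The matrix $R$ is nonnegative with row sums $H$, and $f-V=Re$. Let $x=\|R|e|\|_\infty/B$.

At $(s,z)$, write $\lambda=\lambda^z(s)$ and take variances under $P_1(\cdot|s,a^z(s))$. The law of total variance and Jensen's inequality give
$$\sigma(s,z)\ge(1-\lambda)\sqrt{\mathrm{Var}(f^0)}+\lambda\sqrt{\mathrm{Var}(f^1)}.$$
Since $\iota\ge1$, (11) and (12) then imply
$$|e|\le\gamma\sigma\sqrt{2\iota/n}+4B\iota/n. \tag{13}$$

To bound $\sigma$, note that
$$\begin{aligned}\gamma^2\sigma^2&\le\gamma Mf^2-(\gamma Mf)^2\\&=-(\mathrm{Id}-\gamma M)f^2+(f-\gamma Mf)(f+\gamma Mf)\\&\le-(\mathrm{Id}-\gamma M)f^2+2B(w^\pi+|e|).\end{aligned}$$
Applying $R$ and using $Rw^\pi\le B$ gives $R(\gamma^2\sigma^2)\le2B^2(1+x)$. By the Cauchy–Schwarz inequality, $R(\gamma\sigma)\le B\sqrt{2H(1+x)}$. Applying $R$ to (13), we obtain
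$$x\le2\sqrt{\rho(1+x)}+4\rho.$$
If $x>1$, then $\rho\le1/16$ would give $x\le x/\sqrt2+1/4$, which forces $x<1$. Hence $x\le1$, and so $x\le(2\sqrt2+1)\sqrt\rho\le4\sqrt\rho$. Together with (9), this proves the first bound.

For the second bound, every variance in (11) is at most $B^2/4$, and $1/n\le\iota/n\le\rho$. Therefore,
$$\|P_1V^z-P_2f^z\|_\infty+B/n\le4B\sqrt\rho+B\sqrt{\rho/2}+4B\rho\le6B\sqrt\rho\le\varepsilon/4.\qquad\blacksquare$$

We can now prove the main learning guarantee.

**Theorem IV.9.** Let Assumptions IV.1 and IV.2 hold. Algorithm 2 uses $O(K^2n^2)$ arithmetic and rounding operations. With probability at least $1-\delta$, its output $\hat\pi$ is $\varepsilon$-consistent under $P$, and for all $s$,
$$V^{\hat\pi}(s,1)\ge U^*(s)-\varepsilon/2,\qquad V^{\hat\pi}(s,0)\le L^*(s)+\varepsilon/2.$$

*Proof.* For each action, the admissible values of $y$ in (7) form an interval, which may be empty. Hence one application of $\Psi$ costs $O(Kn)$ operations, and Lemma IV.5 gives the running time. From now on, we work on the event of Lemma IV.7.

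We first prove consistency. Since $\hat X=\Psi(\hat X)$, we have $|\hat X^z-\hat P\hat f^z|\le B/n$. By step 3 of the algorithm, (12) holds for $\hat\pi$ and $\hat f$ with $P_2=\hat P$. Lemma IV.8 with $(P_1,P_2)=(P,\hat P)$ shows that $V=V^{\hat\pi}$ satisfies
$$\|V-\hat f\|_\infty\le\varepsilon/4,\qquad\|PV^z-\hat X^z\|_\infty\le\varepsilon/4. \tag{14}$$
Let $a=a^z(s)$ and $b\ne a$. Using (14) and $(a,y^z(s))\in\Gamma_{\hat X}(s)$,
$$\begin{aligned}Q^{\hat\pi}(s,z,a)&\ge r(s,a)+\gamma y^z(s)-\varepsilon/4\\&\ge r(s,b)+\gamma\hat X^0(s,b)-3\varepsilon/4\\&\ge Q^{\hat\pi}(s,z,b)-\varepsilon.\end{aligned}$$

We next compare with $\pi^*$. The policy $\pi^*$ and the function $f^*$ satisfy (12) with $P_2=P$ and no error. Let $W$ be the value of $\pi^*$ under $\hat P$. Lemma IV.8 with $(P_1,P_2)=(\hat P,P)$ gives $\|W-f^*\|_\infty\le\varepsilon/4$. It also shows that every action value of $\pi^*$ changes by at most $\varepsilon/4$ when $P$ is replaced by $\hat P$. Hence $\pi^*$ is $\tau$-consistent under $\hat P$.

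Let $\underline W=\min(W^0,W^1)$ and $\overline W=\max(W^0,W^1)$, and define
$$Y(s,a)=\big[\lfloor\hat P\underline W(s,a)\rfloor,\ \lceil\hat P\overline W(s,a)\rceil\big].$$
Fix $(s,z)$. Let $a$ and $\lambda$ be the choices of $\pi^*$ there, and set $y=\hat PW^\lambda(s,a)\in Y(s,a)$. Under $\hat P$, every action $b$ has action value at least $r(s,b)+\gamma Y^0(s,b)$. Thus $\tau$-consistency gives $(a,y)\in\Gamma_Y(s)$.

Since $w(s,a)+\gamma y=W^z(s)$, it follows that $f_Y^0\le\underline W$ and $f_Y^1\ge\overline W$. Therefore $Y\subseteq\Psi(Y)$, and Lemma IV.5 gives $Y\subseteq\hat X$. By (10),
$$\hat f^1\ge W^1\ge U^*-\varepsilon/4,\qquad\hat f^0\le W^0\le L^*+\varepsilon/4.$$
Combining these bounds with (14) proves the theorem. $\blacksquare$

This also gives almost sure convergence from off-policy data. Let $\Lambda$ be the set of consistent one-bit policies with $V^\pi(\cdot,1)=U^*$.

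**Corollary IV.10.** Suppose that a behavior policy almost surely visits every pair infinitely often. Let $\hat\pi_n$ be the output of Algorithm 2 on the first $n$ visits to each pair, with $\tau=12B\sqrt{H\log(18Kn^4)/n}$. Then $\hat\pi_n$ converges to the set $\Lambda$ almost surely.

*Proof.* For large $n$, Theorem IV.9 applies with $\delta=n^{-2}$ and $\varepsilon=2\tau\to0$. By the Borel–Cantelli lemma, its conclusions almost surely hold for all large $n$. One-bit policies form the compact set $\prod_{s,z}(\mathcal A(s)\times[0,1])$, on which $V^\pi$ and $Q^\pi$ are continuous. Every limit point is therefore consistent and has $V^\pi(\cdot,1)\ge U^*$, so it lies in $\Lambda$. $\blacksquare$

Finally, we show that the rate cannot be improved, using instances of the type in [16].

**Theorem IV.11.** Let $N=1$, $\gamma\ge1/2$, $\varepsilon\le B/42$, $\delta\le1/4$ and $K=4m+1$. Suppose that an algorithm adaptively samples transitions and, on every problem with $K$ pairs, returns an $\varepsilon$-consistent policy with probability at least $1-\delta$. The policy may use any amount of memory. Then, on some problem, the expected number of samples is at least
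$$\frac{m\beta^2H^3}{7056\,\varepsilon^2}\log\frac1{2.4\delta}.$$

*Proof.* Take $m$ decision states and one absorbing state, all with reward $0$. At decision state $j$, action $a\in\{0,1\}$ leads to its own state with reward $1$ and a single action. That state returns to itself with probability $p_{ja}$ and otherwise moves to the absorbing state. For every policy and every memory state, the action value of $a$ at $j$ is $\beta\gamma/(1-\gamma p_{ja})$.

Set $\alpha=21\varepsilon/(\beta H^2)\le1/(2H)$. In the base problem, $p_{j0}=\gamma$ and $p_{j1}=\gamma-\alpha$ for all $j$. Alternative $j$ changes only $p_{j1}$, to $\gamma+\alpha$. In either problem, the two action values at $j$ differ by
$$\frac{\beta\gamma^2\alpha}{(1-\gamma^2)(1-\gamma p_{j1})}\ge\frac{\beta\alpha H^2}{20}>\varepsilon.$$
A correct output therefore plays only action $0$ at $j$ in the base problem, and only action $1$ at $j$ in alternative $j$.

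One sample of the modified transition has relative entropy at most
$$\frac{(2\alpha)^2}{(\gamma+\alpha)(1-\gamma-\alpha)}\le16\alpha^2H.$$
Let $n_j$ count these samples. We use the change-of-measure inequality [22, Lemma 1]. If an event has probability at most $\delta$ in one problem and at least $1-\delta$ in another, it implies that the expected total relative entropy of the samples is at least $\log(1/(2.4\delta))$. Thus $16\alpha^2H\,\mathbb E[n_j]\ge\log(1/(2.4\delta))$ in the base problem. Summing over $j$ gives the result. $\blacksquare$

We close with a remark on scope. The agents may have different tasks and different present-bias factors, but they share $\gamma$. This makes the continuation value a scalar, so that each critic's final message in Lemma IV.6 has only $O(\log n)$ bits. With several positive long-run discount factors, the intervals would become convex sets, and our theorems do not cover that case.

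## V. NUMERICAL EXAMPLES

Both examples are solved exactly. The first is the two-state problem of [7], as presented in [11], with $\beta=1/2$ and $\gamma=4/5$. We keep its original reward scale, which does not affect Algorithm 1. At state 1, action $a_1$ pays $0$ and leads to state 2. Action $a_2$ pays $2$ and leads to either state with equal probability. State 2 pays $17$ and leads to state 1.

Greedy updates cycle between the two deterministic memoryless policies. The stationary equilibrium reported in [11] mixes the actions equally and has $V(1)=17.5$. Algorithm 1 stops after one round with
$$U=\Big(\frac{170}9,\frac{425}{18}\Big),\qquad L=\Big(\frac{145}9,\frac{385}{18}\Big).$$
With bit $1$, the policy always plays $a_1$ at state 1 and has value $170/9\approx18.89$ there. With bit $0$, it plays $a_2$, with $\lambda^0(1)=1/18$ and $\lambda^0(2)=0$.

The second example shows that memory is necessary. Let $N=1$, $\beta<1$ and $\gamma^2\ge1/(1+\beta)$. At a state $s$, *spending* pays $(1+\beta)\gamma/2$ now and $0$ at the next step. *Saving* pays $0$ now and $1$ at the next step. Both return to $s$ after two steps. Put $\Delta=(1-\beta)\gamma/2$.

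Under any memoryless policy, the action value of spending exceeds that of saving by $\Delta$. Hence every memoryless $\varepsilon$-consistent policy with $\varepsilon<\Delta$ always spends.

Now consider the one-bit policy that saves until the first deviation and spends afterward. Its two values at $s$ differ by $\beta\Delta/(1-\gamma^2)$. It is consistent because $\gamma^2\beta\Delta/(1-\gamma^2)\ge\Delta$. Memoryless equilibria therefore fall short of $U^*(s)$ by at least
$$\frac{\beta\Delta}{1-\gamma^2}\ge\frac{(1-\beta)\gamma}4\,B,$$
which for fixed $\beta$ is a constant fraction of the value range.

## VI. CONCLUSIONS

In this paper, we used independent local critics and a common actor to find time-consistent policies under quasi-hyperbolic discounting. One bit of memory is sufficient, and in general necessary, to attain the best equilibrium value, and an optimal policy can be computed exactly in polynomial time. Learning it has minimax sample complexity $\tilde\Theta(K\beta^2(1-\gamma)^{-3}\varepsilon^{-2})$. Up to logarithmic factors, the best equilibrium thus costs no more samples than an arbitrary one.
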